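# A Generous Adversary Pays for Exploration in Robust Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust reinforcement learning (RL) with a fictitious adversary, the learner operates both players but is charged only for the worst-case suboptimality of the agent. Existing algorithms make this adversary as hostile as the data allow. We ask whether it should instead make mistakes on purpose, and show that doing so changes the optimal regret. The agent can spend the value given up by the adversary on experiments, at almost no cost to its worst-case guarantee. For bounded Lipschitz dynamics and finitely many candidate policies, we obtain *bounded* expected robust regret under a nondegeneracy condition, where memoryless learners can be forced to pay $\Omega(\log T)$. For a scalar linear system with adversarial power $\alpha$ and Gaussian noise of variance $\sigma^2$, the minimax robust regret is $\sqrt T\exp\big(-(1+o(1))\frac{\alpha}{\sigma}\sqrt{\ln T}\big)$. Lighter tails produce every exponent of $T$ between $0$ and $1/2$. For linear-quadratic games with all system matrices unknown, memoryless Lipschitz controllers attain the optimal local rate $\log T$, while linear controllers can require $\sqrt T$.

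## 1 Introduction

Exploration is normally paid for with performance. As an example, consider tuning a drone controller in a wind tunnel. The engineer sets the wind, and every controller that is flown should be nearly optimal against the worst admissible wind. Learning the aerodynamics requires maneuvers that such a controller would avoid. The engineer can, however, send a helpful gust and let the controller try a maneuver only when it finds itself unusually far ahead. A hostile wind could provoke the same maneuver, but it would have to help the drone first.

Curi, Bogunovic and Krause (2021) formalize this kind of training. In every episode, their RH-UCRL algorithm deploys an optimistic agent $\pi_t$ against a pessimistic, fictitious adversary $\bar\pi_t$. Their *robust regret* adds up the worst-case suboptimality of the policies $\pi_t$. They also report that the adversary seems to help exploration in practice.

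The policy $\bar\pi_t$ does not appear in the robust regret. This suggests a question: *can the fictitious adversary pay for the agent's exploration, and at what rate?* The difficulty is that the agent sees only noisy states. It cannot be sure that it has received a gift, and a hostile adversary profits from each false alarm. We show that the answer depends on the tails of the noise, and that the sub-Gaussian assumption of Curi et al. already drives the price of exploration to zero.

**Main contributions.** We introduce GIFT, an algorithm for which one exploratory episode, taken with frequency $q$, costs $\exp(-\Omega(\sqrt{\ln(1/q)}))$ in robust regret (Theorem 1). This gives (i) bounded regret in place of $\log T$ for problems with a gap, and (ii) $o(\sqrt T)$ regret in place of $\sqrt T$ for smooth parametric problems (Corollaries 1 and 2). We prove (iii) a matching minimax lower bound, and show that bounded regret can fail without the adversary, the light tails or one bit of memory (Theorems 2 and 3). Finally, (iv) we obtain optimal logarithmic regret in linear-quadratic games without requiring optimal play to identify the system (Theorem 4).

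## 2 Related Work

**Robust RL and self-play.** Curi et al. (2021) and Jin, Liu and Yu (2022) prove $\sqrt T$-type bounds on the one-sided regret studied here. Both use an adversary that approximates the worst response. Bai and Jin (2020) bound the duality gap, which charges the adversary too. Dou et al. (2022) obtain gap-dependent $\log T$ bounds for Markov games. Wang, Sun and Malikopoulos (2026) obtain $\sqrt T$ regret in realized cost for linear-quadratic games.

**The cost of exploration.** Without an adversary, $\log T$ regret is generally unavoidable with a gap (Lai and Robbins, 1985), and $\sqrt T$ is unavoidable in linear-quadratic control (Simchowitz and Foster, 2020). Faster rates are known when optimal play is itself sufficiently informative (Cassel et al., 2020; Papini et al., 2021). Liu (2026) and Vignola, Zeilinger and Lee (2026) identify this condition as the boundary between logarithmic and square-root regret in linear-quadratic control. Our results cover systems in which optimal play reveals nothing. Degenne et al. (2018) study bounded regret when free observations arrive from outside, whereas our learner has to produce its cheap observations.

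**Gifts and tail tests.** We combine two existing ideas. Safe opponent exploitation rests on the fact that value given away by an opponent can be risked safely (Ganzfried and Sandholm, 2015). The same slack underlies the parametrization of suboptimal $\mathcal H_\infty$ controllers (Doyle et al., 1989). Mirrlees (1999) observed that the far tail of a Gaussian signal reveals a hidden action almost perfectly. To our knowledge, the consequences for regret with unknown dynamics have not been studied.

## 3 Problem Statement

The system starts at a fixed $s_0\in\mathbb R^p$ and evolves as
$$s_{h+1}=f(s_h,a_h,\bar a_h)+\omega_h ,$$
with agent actions $a_h\in\mathcal A$ and adversary actions $\bar a_h\in\bar{\mathcal A}$. The function $f$ is unknown. The reward $r$ and the law of the i.i.d. noise are known. We write $J(f,\pi,\bar\pi)=\mathbb E\sum_{h=0}^H r(s_h,a_h,\bar a_h)$.

**Assumption 1.** The action sets are compact, $f$ and $r$ are Lipschitz, and $\|f\|\le B_f$. The noise satisfies $\mathbb E e^{\langle u,\omega\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

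An agent policy may use the states seen so far and private coins. It never sees the adversary's actions. An adversary policy may use the states and agent actions so far, and coins of its own. The two policies share no hidden randomness.

**Learning protocol.** In episode $t$, the learner selects $(\pi_t,\bar\pi_t)$ from past data, runs the pair and observes the trajectory.

**Performance metric.** Let $V(\pi)=\inf_{\bar\pi}J(f,\pi,\bar\pi)$, where the infimum is over all adversary policies. For a class $\Pi$ of deterministic policies, put $V^\star=\sup_{\pi\in\Pi}V(\pi)$ and
$$R_T=\sum_{t=1}^T\big(V^\star-V(\pi_t)\big)_+ .$$
Unlike Curi et al., we let $\pi_t$ leave $\Pi$. The positive part prevents the learner from earning credit by beating a weak benchmark. In all our lower bounds, $V^\star$ is the optimum over all policies. Since $J(f,\pi_t,\bar\pi_t)\ge V(\pi_t)$, the regret also bounds the shortfall in expected return during training.

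**Assumption 2 (Opening moves).** There is a pair $(a^\star,\bar a^\star)$ with the following property. For each $\xi>0$ there is $g>0$ such that any $\pi\in\Pi$ and deterministic $\bar\pi$ satisfying
$$V(\pi)\ge V^\star-g,\qquad J(f,\pi,\bar\pi)\le V(\pi)+g \tag{1}$$
have first actions within $\xi$ of $(a^\star,\bar a^\star)$. Moreover,
$$\Delta:=\max_{\bar a}\|f(s_0,a^\star,\bar a)-f(s_0,a^\star,\bar a^\star)\|>0 .$$

In words, the optimal opening is unique, and the adversary can affect the first transition. The learner is given a number $d\in(0,\Delta)$.

**Statistical model.** A *probe* is an episode in which both players follow an identification routine from step 1 onward. For a model $\hat f$, define
$$\operatorname{dist}(\hat f,f)=\max\Big\{\sup_{\pi\in\Pi,\bar\pi}|J(\hat f,\pi,\bar\pi)-J(f,\pi,\bar\pi)|,\ \sup_{a,\bar a}\|(\hat f-f)(s_0,a,\bar a)\|\Big\}.$$

**Assumption 3 (Probing).** From $n$ probes, the routine produces a model $\hat f_n$ with $\mathbb P(\operatorname{dist}(\hat f_n,f)>\epsilon)\le C_\epsilon e^{-\sqrt n}$ for every $\epsilon>0$. This holds however the states $s_1$ of the probes are chosen from earlier data and independent randomness.

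Assumption 3 follows from Assumption 1 if $H\ge3$ and the noise has a positive density (Lemma 2). Like Curi et al., we assume that planning in a given model can be solved. We let $\varepsilon_n$ bound $\mathbb E[V^\star-V(\hat\pi)]$ for the maximin policy $\hat\pi\in\Pi$ of $\hat f_n$, however the states $s_1$ are chosen. Positive constants $c,C$ may change between occurrences and never depend on $T$.

## 4 The GIFT Algorithm

The adversary opens with the move whose effect is farthest from that of its worst-case move. The agent probes only if $s_1$ gives strong evidence of this opening.

### 4.1 The Price of a Probe

For a unit vector $u$, let $S_u(z)=\mathbb P(\langle u,\omega\rangle\ge z)$. For $0<q\le1/2$, define the *price*
$$\kappa_d(q)=\sup_{\|u\|=1}\ \inf_{z:\,S_u(z)\ge q}\frac{S_u(z+d)}{S_u(z)} .$$
It is the ratio of false to true alarms for a threshold test that detects a shift of size $d$ with probability at least $q$. Without an adversary, the price is $\kappa_0=1$. For $d>0$, Lemma 1 gives
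$$\kappa_d(q)\le C\exp\Big(-\frac d\sigma\sqrt{\tfrac12\ln(1/q)}\Big). \tag{2}$$

### 4.2 The Algorithm

Stage $k=1,2,\dots$ has a length $m_k\ge2$, a frequency $q_k\le1/2$ and a coin bias $\chi_k\in(0,1]$. It contains exactly one probe.

**Algorithm 1** (GIFT, stage $k$).

1. In the model $\hat f=\hat f_{k-1}$, compute a maximin policy $\hat\pi\in\Pi$ and a deterministic response that is within $1/k$ of the worst one. Let $(\hat a,\bar a^-)$ be their first actions, and let $y^-=\hat f(s_0,\hat a,\bar a^-)$.
2. Choose $\bar a^+$ so that $y^+=\hat f(s_0,\hat a,\bar a^+)$ is farthest from $y^-$. Let $u$ be the unit vector along $y^+-y^-$ (arbitrary if they coincide), and let $b=\langle u,y^++y^-\rangle/2$.
3. Choose $z$ with $S_u(z)\ge q_k$ and $S_u(z+d)\le2\kappa_d(q_k)S_u(z)$. Set $E=\{s:\langle u,s\rangle\ge b+d/2+z\}$.
4. Until a probe occurs, and for at most $m_k-1$ episodes, deploy the following *armed* pair. The adversary opens with $\bar a^+$ and then follows its probing policy. The agent follows $\hat\pi$, except that if $s_1\in E$ it switches to its probing policy with probability $\chi_k$.
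5. If no probe has occurred, probe unconditionally in the last episode. Otherwise deploy $\hat\pi$ for the rest of the stage. Compute $\hat f_k$.

The armed agent remembers one extra bit, namely whether it has switched.

### 4.3 Theoretical Analysis

The proofs for this section are in Appendix B.

**General results.** We first bound the cost of one stage.

**Theorem 1.** *Under Assumptions 1–3 there are $C,\chi_0,q_0>0$, independent of the schedule, with the following property. Suppose that $\chi_k\le\chi_0$, or that the noise has full support and $q_k\le q_0$. Then the expected robust regret of stage $k$ is at most*
$$m_k\big(\varepsilon_{k-1}+Ce^{-\sqrt k}\big)+C\kappa_d(q_k)+C(1-\chi_kq_k)^{m_k-1}.$$

The three terms account for the imperfect model, the probe, and the chance that the probe must be forced. Because the price vanishes, infinitely many probes can have finite total cost.

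**Corollary 1 (Bounded regret).** *Let Assumptions 1 and 2 hold with $H\ge3$, finite $\Pi$ and noise with a positive density. With $\chi_k=1$, $q_k=\frac12e^{-k^{1/3}}$ and $m_k=1+\lceil k/q_k\rceil$, GIFT deploys only deterministic policies and satisfies $\sup_T\mathbb ER_T<\infty$.*

The next result covers smooth parametric problems, where planning with an estimated parameter loses the square of the estimation error (see Lemma 2(b)). Define
$$\rho_T(d)=\inf_{0<q\le1/2}\Big\{\frac1q+Tq\,\kappa_d(q)\Big\}.$$
At the full price $\kappa=1$, this is of the familiar order $\sqrt T$.

**Corollary 2 (Below $\sqrt T$).** *Let Assumptions 1–3 hold with $\varepsilon_n=O(1/n)$. For large $T$, GIFT with a schedule tuned to $T$ satisfies $\mathbb ER_T\le C\rho_T(d)\ln^3T$. In particular,*
$$\mathbb ER_T\le C\sqrt T\,e^{-\frac d{4\sigma}\sqrt{\ln T}}\ln^3T=o(\sqrt T),$$
*and $\mathbb ER_T\le C\ln^3T$ if the noise is bounded.*

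**Lower bounds.** The quantity $\rho_T$ is intrinsic to the problem. Consider the scalar system with $H=2$, $s_0=0$ and
$$f=\theta a+\bar a,\qquad r=s-a^2/2,\qquad |a|\le1,\quad|\bar a|\le\alpha,\quad|\theta|\le1. \tag{3}$$
Let $\mathcal R_T=\inf\sup_\theta\mathbb E_\theta R_T$, where the infimum is over all learners.

**Theorem 2.** *Let $\alpha>0$. Suppose the noise is sub-Gaussian with a positive, symmetric, log-concave density, and $\mathrm{KL}(\omega\|\omega+x)\le C_0x^2$ for $|x|\le1$. Then for every $d\in(0,2\alpha)$ and large $T$,*
$$c\,\rho_T(2\alpha)\le\mathcal R_T\le C_d\,\rho_T(d)\ln^3T .$$
*For $\mathcal N(0,\sigma^2)$ noise,*
$$\mathcal R_T=\sqrt T\exp\Big(-(1+o(1))\frac\alpha\sigma\sqrt{\ln T}\Big).$$
*For the density proportional to $e^{-2\cosh x}$, we have $\mathcal R_T=T^{1/(1+e^{2\alpha})+o(1)}$.*

Thus a *stronger* adversary gives a *smaller* minimax regret.

To examine Corollary 1, take $H\ge3$, $s_0=0$, $\phi(s)=(1-|s|/4)_+$ and
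$$f=\theta a\,\phi(s)+\bar a,\qquad r=s,\qquad a\in[0,1],\quad|\bar a|\le\alpha,\quad\theta=\pm1. \tag{4}$$
Let $\Pi$ consist of the constant policies $0$ and $1$.

**Theorem 3.** *For $\alpha>0$ and standard Gaussian noise, GIFT has bounded expected regret on both systems (4). In contrast, every learner has $\max_\theta\mathbb E_\theta R_T=\Omega(\log T)$ after any one of these changes:*

1. *$\alpha=0$;*
2. *the noise is standard Laplace;*
3. *the deployed agent policies must be Markov, even if they may be randomized and time-dependent.*

The third case includes RH-UCRL with any confidence parameters and any class of state-feedback policies.

## 5 Robust RL Applications

### 5.1 Adversarial-Robust Linear-Quadratic Control

For linear dynamics, memory is unnecessary, because experiments at unusual states are informative about all states. Let $H\ge2$, let the actions be unconstrained, and set
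$$f=As+Ba+\bar B\bar a,\qquad r=-s^\top Qs-\|a\|^2+\gamma^2\|\bar a\|^2,\qquad Q\succeq0 .$$
The parameter $\theta=[A\ B\ \bar B]$ is unknown. The noise is sub-Gaussian with covariance $\Sigma\succ0$. Agent policies have at most linear growth, and adversaries have finite expected energy. Starting from $P_{H+1}=0$, define
$$N_h=\gamma^2I-\bar B^\top P_{h+1}\bar B,\qquad L_h=N_h^{-1}\bar B^\top P_{h+1},\qquad\tilde P_h=P_{h+1}+L_h^\top N_hL_h,$$
$$M_h=I+B^\top\tilde P_hB,\qquad K_h=-M_h^{-1}B^\top\tilde P_hA,\qquad P_h=Q+A^\top\tilde P_hA-K_h^\top M_hK_h .$$
The game is *well posed* if all $N_h\succ0$. The feedback $a_h=K_hs_h$ is then optimal and defines $V^\star$.

A badly tuned controller can have robust value $-\infty$, so we work near a nominal model. A learner has *bounded energy* if, in every training episode, the expectation of $\sum_h(\|a_h\|^2+\|\bar a_h\|^2)$ given the past and $\pi_t$ is at most a constant.

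**Theorem 4.** *Let $\theta^\circ$ be well posed with $\bar B^\circ\ne0$, and let $\Theta$ be a sufficiently small closed ball around it.*

*(a) A learner with bounded energy, deploying deterministic, memoryless, uniformly Lipschitz agent policies, achieves $\sup_{\theta\in\Theta}\mathbb E_\theta R_T=O(\log T)$.*

*(b) If the noise is Gaussian and $\theta\mapsto K_0(\theta)s_0$ has nonzero derivative at $\theta^\circ$, every learner with bounded energy has worst-case expected regret $\Omega(\log T)$ on $\Theta$.*

*(c) For some scalar $\theta^\circ$ and Gaussian noise, every learner with bounded energy that deploys linear state feedback has worst-case expected regret $\Omega(\sqrt T)$ on $\Theta$.*

The controller in (a) is
$$a_h=K_h(\hat\theta_t)s_h+\eta\,(\|s_h\|-\tau_t)_+\,e_t , \tag{5}$$
where $\tau_t\asymp\sqrt{\ln (t+2)}$ and $e_t$ is a uniformly random unit vector fixed before the episode. It experiments only outside a ball that the noise rarely leaves. An adversary that pushes the state out of this ball spends more than the experiment costs. The proof is in Appendix C.

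### 5.2 Action-Robust and Parameter-Robust RL

In the noisy action-robust setting, the system receives the action $(1-\alpha)a+\alpha\bar a$ with $a,\bar a\in\mathcal A$. Suppose the first transition is affine in this action, with an injective input matrix $G$. Then $\Delta\ge\alpha\,\sigma_{\min}(G)\operatorname{diam}(\mathcal A)/2$, so every $\alpha>0$ supplies the gift that Assumption 2 requires.

Our results do not cover the parameter-robust setting. There the adversary cannot change its action between the gift and the probe.

## 6 Conclusion

Robust regret with a fictitious adversary is not subject to the usual lower bounds for exploration. Deliberate mistakes by the adversary reduce the price of a probe to a likelihood ratio in the tail of the noise. The gain concerns the cost of collecting data, so it does not help when estimation error alone forces $\sqrt T$ regret. Our constants depend on the instance and may be large.

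# Supplementary Material

## A Relevant Definitions and Results

**Lemma 1.** *The bound (2) holds. For bounded noise, $\kappa_d(q)=0$ for all sufficiently small $q$. The threshold $z$ in Step 3 always exists.*

*Proof.* Fix $u$, and put $\ell=\ln(1/q)$ and $z_j=-2\sigma+jd$. The Chernoff bound gives $S_u(z_0)\ge1-e^{-2}>1/2$. Let $n\ge1$ be the first index with $S_u(z_n)<q$. The Chernoff bound also gives $z_{n-1}\le\sigma\sqrt{2\ell}$, so $n\le1+\sigma(2+\sqrt{2\ell})/d$.

The product of the ratios $S_u(z_j+d)/S_u(z_j)$ over $j<n$ is less than $2q$. One of them is therefore at most
$$(2q)^{1/n}\le\exp\Big(-\frac d\sigma\cdot\frac{\ell-\ln2}{\sqrt{2\ell}+2+d/\sigma}\Big)\le C\exp\Big(-\frac d\sigma\sqrt{\ell/2}\Big).$$
The corresponding $z_j$ has $S_u(z_j)\ge q$, which proves (2).

For bounded noise, cover the support by finitely many balls of radius $d/3$ centered in it. Their masses are at least some $q_1>0$. Let $z+2d/3$ be the maximum of $\langle u,\cdot\rangle$ on the support. Then $S_u(z)\ge q_1$ and $S_u(z+d)=0$.

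Existence of $z$ is clear if $\kappa_d(q)>0$. Otherwise, take the largest $z$ with $S_u(z)\ge q$. Every ratio in the infimum is at least $S_u(z+d)$, so this number is zero. ∎

**Lemma 2.** *Let Assumption 1 hold with $H\ge3$ and noise with a positive density.*

*(a) Assumption 3 holds for every $\Pi$.*

*(b) Suppose $f=\theta\varphi$, where the features $\varphi$ are known, bounded, continuous and linearly independent, and $\theta$ lies in a known compact convex set. Then projected least squares satisfies Assumption 3, and $\mathbb E\|\hat\theta_n-\theta\|^2\le C/n$. Hence $\varepsilon_n=O(1/n)$ if planning with $\hat\theta$ loses at most $C\|\hat\theta-\theta\|^2$.*

*Proof.* We first reduce to local uniform estimation. Suppose $\|\hat f\|\le B_f$ and $\|\hat f-f\|\le\delta$ on $Z_j=\{\|s\|\le j\}\times\mathcal A\times\bar{\mathcal A}$, where $j\ge\|s_0\|$. For any policies, couple the trajectories under $f$ and $\hat f$ one step at a time. They differ with probability at most
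$$\zeta=H\Big[\sup_{\|x\|\le\delta}\mathrm{TV}(\omega,\omega+x)+\mathbb P(\|\omega\|>j-B_f)\Big].$$
The returns have uniformly bounded second moments, so Cauchy–Schwarz gives
$$\operatorname{dist}(\hat f,f)\le\delta+C\sqrt\zeta. \tag{6}$$
Translation is continuous in $L^1$, so this tends to zero as $\delta\to0$ and $j\to\infty$.

At step 2, a probe plays an action pair drawn in advance from a law with full support. Its other actions are fixed arbitrarily. It records $x=(s_2,a_2,\bar a_2)$ and $s_3=f(x)+\omega_2$. Whatever $s_1$ is, we have $s_2=y+\omega_1$ for some $\|y\|\le B_f$.

(a) Cover $Z_j$ by finitely many open balls of radius $1/j$ centered in $Z_j$. The probability that $x$ falls in a given ball is positive and continuous in $y$, so it is at least some $\mu_j>0$. Let $j=j_n\to\infty$ so slowly that eventually there are at most $n$ balls and $\mu_j\ge n^{-1/8}$.

Define $\hat f_n(x)$ as the average of the recorded $s_3$ over the first ball containing $x$, projected to norm at most $B_f$. Set it to zero if there are no such data. Fix $\delta>0$. By Azuma's inequality for sub-Gaussian increments, the following holds except with probability $Cn\exp(-c_\delta n^{3/4})$: every ball is visited at least $n^{7/8}/2$ times, and its noise terms have a sum of norm at most $\delta n^{7/8}/4$. The error on $Z_j$ is then at most $C/j+\delta/2$. Now apply (6).

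(b) The conditional mean of $\varphi(x)\varphi(x)^\top$ is positive definite and continuous in $y$, hence at least $\lambda I$ for some $\lambda>0$. By Azuma's inequality, the Gram matrix is at least $n\lambda I/2$ except with probability $Ce^{-cn}$. In that case,
$$\|\hat\theta_n-\theta\|_F\le\frac2{n\lambda}\Big\|\sum_{i\le n}\omega_{2,i}\,\varphi(x_i)^\top\Big\|_F .$$
The sum is a martingale with sub-Gaussian increments. This gives the second-moment bound and exponential tails. Apply (6), enlarging $B_f$ to bound the whole model class. ∎

We use two standard inequalities (Tsybakov, 2009, Chapter 2): Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bretagnolle–Huber inequality $P(G)+P'(G^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

**Lemma 3.** *Suppose $\mathrm{KL}(P_0\|P_\pm)\le1/8$. For any real $x$ and real random variables $X_1,\dots,X_T$,*
$$\max_\pm\mathbb E_\pm\sum_t(X_t\mp x)^2\ge Tx^2/4 .$$

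*Proof.* By symmetry, let $x\ge0$. Pinsker's inequality gives $P_+(X_t\le0)+P_-(X_t\ge0)\ge1/2$. The two expectations therefore sum to at least $Tx^2/2$. ∎

## B Proofs from Section 4.3

**Proof of Theorem 1.** Two trajectories driven by the same noise stay within $2B_f$ of each other, whatever the policies. Their returns therefore differ by at most a constant $D>0$. In particular, each episode has regret at most $D$.

*Step 1: an accurate model.* Put $\xi=(\Delta-d)/10$ and $y^\star=f(s_0,a^\star,\bar a^\star)$. By Assumptions 1 and 2, we can choose $g$ so that the first actions $(a,\bar a)$ of any pair satisfying (1) obey
$$\|f(s_0,a,\bar a)-y^\star\|\le\xi,\qquad\sup_{\bar a'}\|f(s_0,a,\bar a')-f(s_0,a^\star,\bar a')\|\le\xi. \tag{7}$$
Let $\epsilon=\min\{\xi,g/3\}$. The cases $k<3/g$ and $\operatorname{dist}(\hat f,f)>\epsilon$ contribute at most $Cm_ke^{-\sqrt k}$ to the expected regret. Condition on the earlier stages and assume that neither case holds.

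Then $V(\hat\pi)\ge V^\star-2\epsilon$. The response computed by the algorithm has true return at most $V(\hat\pi)+2\epsilon+1/k$. This pair satisfies (1), so (7) gives
$$\|y^--y^\star\|\le2\xi,\qquad\|y^+-y^-\|\ge\Delta-4\xi .$$

*Step 2: the gift is detected.* We have
$$\langle u,f(s_0,\hat a,\bar a^+)\rangle\ge b+\tfrac12(\Delta-4\xi)-\xi\ge b+d/2 .$$
Each armed episode thus becomes a probe with probability at least $\chi_kS_u(z)\ge\chi_kq_k$.

*Step 3: the armed policy is robust.* Let $\pi'$ be the armed policy. To bound $V(\pi')$, it suffices to consider deterministic adversaries. Let $\bar\pi$ be one, with first action $\bar a$, and put $y=f(s_0,\hat a,\bar a)$. Unless the agent switches, $\pi'$ and $\hat\pi$ generate the same trajectory. Hence
$$J(f,\pi',\bar\pi)\ge J(f,\hat\pi,\bar\pi)-D\chi_k\,\mathbb P(y+\omega\in E). \tag{8}$$

Suppose first that $J(f,\hat\pi,\bar\pi)\le V(\hat\pi)+g$. Then $\|y-y^-\|\le3\xi$ by (7), and so
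$$\langle u,y\rangle\le b-\tfrac12(\Delta-4\xi)+3\xi=b-d/2. \tag{9}$$
The subtracted term in (8) is then at most $D\chi_kS_u(z+d)$.

Otherwise, $\bar\pi$ has given away more than $g$. We show that the subtracted term is at most $g$. This is immediate if $\chi_k\le\chi_0:=g/D$.

Now suppose the noise has full support. Applying (9) to the computed response shows $b\ge-B_f$, so $\mathbb P(y+\omega\in E)\le S_u(z-2B_f)$. By the Chernoff bound, this is at most $g/D$ once $z\ge z^\circ$, for a constant $z^\circ$. Each half-space $\{\langle u,\cdot\rangle\ge z^\circ+d\}$ contains one of finitely many fixed balls, so $\mu:=\inf_uS_u(z^\circ+d)>0$. Using (2), choose $q_0$ such that $2\kappa_d(q)<\mu$ for $q\le q_0$. If $q_k\le q_0$, then $S_u(z+d)<\mu$, which forces $z>z^\circ$.

Combining the two kinds of adversary,
$$V(\pi')\ge V(\hat\pi)-D\chi_kS_u(z+d).$$

*Step 4: accounting.* The expected number of armed episodes is at most $1/(\chi_kS_u(z))$. Together they cost at most $DS_u(z+d)/S_u(z)\le2D\kappa_d(q_k)$ more than deploying $\hat\pi$. A forced probe costs at most $D$ and has probability at most $(1-\chi_kq_k)^{m_k-1}$. The suboptimality of $\hat\pi$ contributes at most $m_k\varepsilon_{k-1}$ in expectation. ∎

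**Proof of Corollary 1.** Lemma 2(a) supplies Assumption 3. As $\Pi$ is finite, $\hat\pi$ is optimal once $\operatorname{dist}(\hat f,f)$ is less than half the smallest positive gap. Thus $\varepsilon_n\le Ce^{-\sqrt n}$. The finitely many stages with $q_k>q_0$ have finite total cost. By Theorem 1 and (2), the others cost at most
$$C\sum_k\Big(ke^{k^{1/3}-\sqrt k}+e^{-ck^{1/6}}+e^{-k}\Big)<\infty .\qquad∎$$

**Proof of Corollary 2.** Use $q_k=q$, $\chi_k=1/\ln T$ and $m_k=m=1+\lceil\ln^2T/q\rceil$. For large $T$, we have $\chi_k\le\chi_0$ and $(1-\chi_kq)^{m-1}\le1/T$. There are at most $\min\{T,1+Tq\}$ stages. Summing Theorem 1 over them gives
$$\mathbb ER_T\le Cm\ln T+C(1+Tq)\kappa_d(q)+C .$$
Optimizing over $q$ proves the first claim.

Next, put $x=\frac d{4\sigma}\sqrt{\ln T}$ and $q=e^x/\sqrt T$. Then (2) gives $\kappa_d(q)\le Ce^{-2x}$, so $\rho_T(d)\le C\sqrt Te^{-x}$. For bounded noise, $\rho_T(d)=O(1)$ by Lemma 1. ∎

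**Proof of Theorem 2.** In system (3), for all policies,
$$J=\theta^2+\mathbb E[\bar a_0+\bar a_1]-\tfrac12\mathbb E\big[(a_0-\theta)^2+(a_1-\theta)^2+a_2^2\big]. \tag{10}$$
Thus $V^\star=\theta^2-2\alpha$. It is attained in the class $\Pi$ of action sequences $(x,x,0)$.

*Upper bound.* By (10), Assumption 2 holds with opening $(\theta,-\alpha)$ and $\Delta=2\alpha$. A probe plays $(a_1,\bar a_1)=(1,0)$ and observes $\theta+\omega_1$. Let $\hat\theta_n$ be the sample mean clipped to $[-1,1]$. Assumption 3 follows from (6) and the Chernoff bound. Also, $\varepsilon_n=\mathbb E(\hat\theta_n-\theta)^2\le\sigma^2/n$. All constants are uniform in $\theta$, and Corollary 2 applies.

*Lower bound.* Let $\nu$ and $S$ be the density and survival function of the noise. Define $F_d(q)=S(S^{-1}(q)+d)$ on $[0,1]$. Since $S$ is log-concave, $F_d(q)=q\kappa_d(q)$ for $q\le1/2$. At $q=S(z)$, its derivative is $\nu(z+d)/\nu(z)$, which is nonincreasing in $z$. Thus $F:=F_{2\alpha}$ is increasing and convex, and $F(q)\le q$.

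Shifts of $\nu$ have monotone likelihood ratios. By the Neyman–Pearson lemma, every measurable $\psi:\mathbb R\to[0,1]$ and every $|\bar a|\le\alpha$ satisfy
$$\mathbb E\psi(\omega-\alpha)\ge F_{\bar a+\alpha}\big(\mathbb E\psi(\omega+\bar a)\big)\ge F\big(\mathbb E\psi(\omega+\bar a)\big). \tag{11}$$

Fix a learner, and let $a_{h,t}$ be the actions played in training. Put $q=\frac1{2T}\sum_t\mathbb E_0[a_{0,t}^2+a_{1,t}^2]$. Under $\theta=0$, evaluate $\pi_t$ in (10) against the constant adversary $-\alpha$. Given the past and both players' coins, the training adversary's first action is a constant, and $a_1^2$ is a function $\psi(s_1)$. By (11) and Jensen's inequality,
$$\mathbb E_0R_T\ge\tfrac12\sum_t\big[\mathbb E_0a_{0,t}^2+F(\mathbb E_0a_{1,t}^2)\big]\ge TF(q).$$

The chain rule gives $\mathrm{KL}(P_0\|P_{\pm\theta})\le2C_0\theta^2Tq$. Choose $\theta^2=\min\{1,1/(16C_0Tq)\}$. Applying Lemma 3 to the first actions and using (10),
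$$\max_\pm\mathbb E_{\pm\theta}R_T\ge\frac{T\theta^2}8=\min\Big\{\frac T8,\frac1{128C_0q}\Big\}.$$
If $q>1/2$ or the minimum equals $T/8$, one of these two bounds is at least $cT$, while $\rho_T\le T+2$. Otherwise their maximum is at least $c(TF(q)+1/q)\ge c\rho_T(2\alpha)$.

*Rates.* For large $T$, the quantity $\rho_T(d)$ is within a factor of two of $1/S(z)$, where $z$ solves $TS(z+d)=1/S(z)$.

For Gaussian noise, $-\ln S(z)=z^2/(2\sigma^2)+O(\ln z)$. Solving for $z$ gives
$$\ln\rho_T(d)=\tfrac12\ln T-\frac d{2\sigma}\sqrt{\ln T}+O(\ln\ln T).$$
For $\nu\propto e^{-2\cosh x}$, the divergence equals $2(\cosh x-1)\,\mathbb E\cosh\omega$, so the hypotheses hold. Here $-\ln S(z)\sim e^z$, which gives $\rho_T(d)=T^{1/(1+e^d)+o(1)}$. In both cases, let $d\uparrow2\alpha$. ∎

**Proof of Theorem 3.** Put $\theta_+=\max\{\theta,0\}$ and $U_H=0$, and define
$$G_h(y)=y+\mathbb EU_{h+1}(y+\omega),\qquad U_h(s)=\max_a\min_{\bar a}G_h(\theta a\phi(s)+\bar a).$$
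If $U_{h+1}$ is $\frac13$-Lipschitz, all slopes of $G_h$ lie in $[\frac23,\frac43]$. Then $U_h(s)=G_h(\theta_+\phi(s)-\alpha)$, which is again $\frac13$-Lipschitz. By induction, the constant policies $\theta_+$ and $-\alpha$ form a saddle point. For $\alpha>0$, the slope bound gives Assumption 2 with $\Delta=2\alpha$. Corollary 1 now proves the first claim.

Telescoping against the adversary $-\alpha$ gives, for every $\pi$,
$$V^\star-V(\pi)\ge\tfrac23\,\mathbb E_{\pi,-\alpha}\sum_{h<H}|a_h-\theta_+|\,\phi(s_h). \tag{12}$$
Let $\theta=-1$. In each of the three cases, the mean of $\sum_{h<H}a_h\phi(s_h)$ under any adversary is at most $C$ times its mean under $-\alpha$:

1. If $\alpha=0$, there is only one adversary.
2. For Laplace noise, condition on the coins. The two densities of the state trajectory have ratio at most $e^{2\alpha H}$.
3. For a Markov agent, $\mathbb E[a_h\mid s_h]$ does not depend on the adversary. For $h\ge1$, the density of $s_h$ on $[-4,4]$ lies between two positive constants under all policies.

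Let $\mathcal M=\max_\theta\mathbb E_\theta R_T$. For either noise law, one transition contributes at most $2a_h\phi(s_h)$ to the divergence. Hence $\mathrm{KL}(P_{-1}\|P_{1})\le C\mathcal M$. Let $G$ be the event $\sum_ta_{0,t}\ge T/2$. The term $h=0$ of (12) and the Bretagnolle–Huber inequality give
$$2\mathcal M\ge\frac T3\big[P_{-1}(G)+P_1(G^c)\big]\ge\frac T6e^{-C\mathcal M}.$$
Therefore $\mathcal M=\Omega(\log T)$. ∎

## C Linear-Quadratic Dynamical Models

**Proof of Theorem 4.** Write $v_h=\bar a_h-L_h(As_h+Ba_h)$ and $\|x\|_M^2=x^\top Mx$. Completing the square in $\bar a_h$ and then in $a_h$ gives
$$-r(s_h,a_h,\bar a_h)+\mathbb E_{\omega_h}\|s_{h+1}\|_{P_{h+1}}^2=\|s_h\|_{P_h}^2+\operatorname{tr}(P_{h+1}\Sigma)+\|a_h-K_hs_h\|_{M_h}^2-\|v_h\|_{N_h}^2 .$$
Summing over $h$ yields the classical identity
$$V^\star-J(f,\pi,\bar\pi)=\mathbb E\sum_{h=0}^H\Big[\|a_h-K_hs_h\|_{M_h}^2-\|v_h\|_{N_h}^2\Big]. \tag{13}$$

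Fix a preliminary ball around $\theta^\circ$ on which these matrices are smooth in $\theta$, $N_h\succeq cI$, and $\|\bar Bw\|\ge c$ for a fixed unit vector $w$. We always have $M_h\succeq I$. Let $\Theta$ be a smaller Frobenius ball, of radius $\varrho$.

*(a) Robustness of the controller.* Consider (5) with $\eta\le1$ and $\hat\theta_t\in\Theta$, against any adversary. Put
$$\delta=\|\hat\theta_t-\theta\|_F\le2\varrho,\qquad W=1+\sum_h\|\omega_h\|,\qquad X^2=\sum_h\|v_h\|^2 .$$
Since $\|a_h\|\le C\|s_h\|$, we have $\|s_{h+1}\|\le C(\|s_h\|+\|v_h\|)+\|\omega_h\|$. Thus $\|s_h\|\le C_1(W+X)$, and
$$\|a_h-K_hs_h\|\le C\delta(W+X)+(C_1W-\tau_t)_++\eta C_1X .$$
Squaring and summing gives, with constants independent of $\varrho$, $\eta$ and $\tau_t$,
$$\sum_h\|a_h-K_hs_h\|_{M_h}^2\le C\delta^2W^2+C(C_1W-\tau_t)_+^2+C(\varrho+\eta)^2X^2 .$$
Fix $\varrho,\eta>0$ so small that the negative term in (13) absorbs the last term here. The sub-Gaussian tails of $W$ give $\mathbb E(C_1W-\tau)_+^2\le Ce^{-c\tau^2}$. Take $\tau_t=C_2\sqrt{\ln(t+2)}$ with $C_2\ge\max\{1,\|s_0\|\}$ large. Then, for every value of $e_t$,
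$$V^\star-V(\pi_t)\le C\|\hat\theta_t-\theta\|_F^2+C/t^2. \tag{14}$$

*Excitation.* The fictitious adversary plays $\bar a_0=C_3\tau_tw$ with probability $\tau_t^{-2}$, and $\bar a_0=0$ otherwise. It plays an independent uniform unit vector at step 1, and zero afterwards. Its expected energy is $C_3^2+1$. The states, and hence the agent's actions, also have bounded second moments.

Choose $C_3$ so large that, when $\bar a_0\ne0$, the mean of $s_1$ has norm at least $2\tau_t$. Condition on the previous episodes. Jensen's inequality gives
$$\mathbb E(\|s_1\|-\tau_t)_+^2\ge\tau_t^{-2}\tau_t^2=1 .$$
Since $\|s_0\|\le\tau_t$, the variables $s_1,e_t,\bar a_1$ are independent. The last two are centered. The vector $(s_1,\ \eta(\|s_1\|-\tau_t)_+e_t,\ \bar a_1)$ therefore has a block-diagonal second-moment matrix bounded below by $cI$.

The regressor $x_t=(s_1,a_1,\bar a_1)$ is the image of this vector under a linear map with bounded inverse. Hence, for some $\lambda>0$,
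$$\mathbb Ex_tx_t^\top\succeq\lambda I,\qquad\mathbb E\|x_t\|^2\le C,\qquad\mathbb E\|x_t\|^4\le C\tau_t^2 .$$

*Estimation.* Start from $\hat\theta_1=\theta^\circ$. Using $s_2=\theta x_t+\omega_1$, update
$$\hat\theta_{t+1}=\operatorname{Proj}_\Theta\Big[\hat\theta_t+\frac1{\lambda t}(s_2-\hat\theta_tx_t)x_t^\top\Big].$$
Let $\beta_t=\mathbb E\|\hat\theta_t-\theta\|_F^2$. Projection does not increase the error, and $\omega_1$ is centered and independent of $x_t$. Expanding the square gives
$$\beta_{t+1}\le\Big(1-\frac2t+\frac{C\tau_t^2}{t^2}\Big)\beta_t+\frac C{t^2}.$$
The factor in parentheses is eventually at most $1-3/(2t)$, and $\beta_t$ is bounded. Induction gives $\beta_t\le C/t$. Summing (14) proves (a).

*(b)* Taking $v_h\equiv0$ in (13) shows
$$V^\star-V(\pi)\ge\mathbb E\|a_0-K_0(\theta)s_0\|^2. \tag{15}$$
Restrict $\theta$ to a short segment through $\theta^\circ$ along which some coordinate $\psi$ of $K_0(\theta)s_0$ has derivative bounded away from zero. Put a smooth prior on the segment that vanishes at the endpoints and has finite Fisher information $I_0$.

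By bounded energy, the Fisher information in the first $t-1$ episodes satisfies $I_t\le Ct$. The van Trees inequality (Gill and Levit, 1995) states that every estimator of $\psi$ has Bayes squared error at least $(\mathbb E\psi')^2/(I_0+\mathbb EI_t)$. This is at least $c/t$. Apply it to the corresponding coordinate of $a_{0,t}$ and sum (15) over $t$.

*(c)* Take $H=2$, $s_0=A=\bar B=Q=1$, $\gamma^2=10$, standard Gaussian noise and $B^\circ=0$. Only $B$ will vary. We have $P_2=1$ and $P_1\le19/9$, so the game is well posed. The gain $K_0(B)=-B\tilde P_0/(1+B^2\tilde P_0)$ is odd in $B$, and $|K_0(B)|\ge c|B|$ near zero.

At $B=0$, all $K_h$ vanish. By (13) with $v_h\equiv0$, the feedback $a_h=k_hs_h$ has regret at least $k_0^2+k_1^2$. In training, bounded energy gives $\mathbb Es_1^2\le C$ conditionally on $\pi_t$, so $\mathbb E[a_0^2+a_1^2]\le C(k_0^2+k_1^2)$. The chain rule yields
$$\mathrm{KL}(P_0\|P_{\pm B})\le CB^2\,\mathbb E_0R_T .$$
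Take $B=T^{-1/4}$. If the right side exceeds $1/8$, then $\mathbb E_0R_T\ge c\sqrt T$. Otherwise, Lemma 3 and (15) give $\max_\pm\mathbb E_{\pm B}R_T\ge cTB^2=c\sqrt T$. ∎
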